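# Polynomial Sketches Are Near-Optimal Non-Negative Linear Attention for Weak Matches among Random Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention replaces softmax by a kernel with $m$ features. PolySketchFormer keeps the attention weights non-negative by tensoring a polynomial sketch with itself, which squares the number of features. We ask whether any other feature map, fixed or learned, can focus more sharply at the same cost.

We take $n$ uniformly random keys in $\{\pm1\}^h$ and a query that has correlation $\tau$ with one of them. Rank considerations allow this key a weight of $m/n$. We prove that for weak matches ($\tau\to0$) and $n\gg m$, every non-negative linear attention typically gives it at most $m^{1/2+o(1)}/n$. If also $\tau=m^{-o(1)}$, we determine the best possible weight for every head size, up to a factor $m^{o(1)}$, and a self-tensored polynomial sketch attains it. For $n\gg m^2(h+\log m)$, the bound holds even if the key features depend on the whole context.

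For weak matches, a fixed pair of feature maps therefore needs $n^{2-o(1)}$ features to give the matching key half of the weight with probability $1-1/n$. For constant $\tau$, $h\gg\log m$ and $n\gg m$, we find the exact exponent for feature maps with values in a symmetric cone. Self-tensoring is optimal in this class for $\tau\le1/2$, and positive features are optimal for $\tau\ge1/2$. For unrestricted features and constant $\tau$, a gap remains.

## 1 Introduction

Softmax attention (Vaswani et al., 2017) can pick one token out of a long context, at a cost quadratic in the context length. Linear attention (Katharopoulos et al., 2020) avoids this cost by scoring a query $q$ against a key $k$ with an inner product $\langle\phi(q),\psi(k)\rangle$ of $m$-dimensional features. For the normalized scores to form a probability distribution, the inner products should be non-negative.

Performer (Choromanski et al., 2021) ensures this by using features with positive coordinates. PolySketchFormer (Kacham et al., 2023) sketches a polynomial kernel into $r$ dimensions and tensors the sketch with itself, so that every score is a square and $m=r^2$. Later work learns the feature maps, aiming for weights as sharply peaked as those of softmax (Zhang et al., 2024; Qin et al., 2026).

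The guarantee proved for PolySketchFormer says that the sketch approximates a chosen kernel in Frobenius norm. It leaves open whether that kernel is a good use of $m$ features, and whether the squaring can be avoided. To answer these questions we compare mechanisms on a task, without prescribing a kernel.

In our task, the context has $n$ random keys in $\{\pm1\}^h$ and the query is a noisy copy of one of them, with correlation $\tau$. The *gain* is $n$ times the weight placed on that key. Uniform attention has gain $1$. Softmax at low temperature has gain close to $n$ once $\tau^2h$ is a large multiple of $\log n$.

Linear attention has expected gain at most $m$, by a rank argument. At $\tau=1$, hashing into $m$ buckets attains this order. We show that noise changes the answer. Define

$$\Phi(\tau)=\Big(\text{sum of the } m \text{ largest of the numbers } \tau^{2|S|},\ S\subseteq[h]\Big)^{1/2}, \tag{1}$$

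summing all of them if $m>2^h$. Then $1\le\Phi(\tau)\le\sqrt m$.

Our main result (Theorem 3.2) concerns the regime $n\gg m$, $\tau\to0$ and $\tau=m^{-o(1)}$. There, **the optimal gain over all non-negative linear attention mechanisms is $\Phi(\tau)\,m^{\pm o(1)}$, and a self-tensored polynomial sketch attains it.** The competing feature maps are arbitrary functions, so learning them cannot improve the exponent. Table 1 gives our results for constant $\tau$.

| Features | Exponent of $m$ in the optimal gain |
|---|---|
| Non-negative coordinates, as in Performer | $\tau$ |
| Any symmetric cone, including sums of self-tensored kernels | $\max\{1/2,\tau\}$ |
| Any features with non-negative inner products | between $\max\{1/2,\tau\}$ and $\frac12+\frac{\tau^2}{1+\tau^2}$ |

Table 1: Exponents for fixed $\tau\in(0,1)$, with $h/\log m\to\infty$, $n/m\to\infty$, and feature maps applied to each token separately.

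Earlier limits on linear attention measure different things. Schlag et al. (2021) count orthogonal keys, and Arora et al. (2024) bound the memory needed for recall. Both give requirements linear in $n$, whereas Theorem 5.1 gives a nearly quadratic one. Opazo (2026) proves exponential rank bounds for non-negative kernels on a worst-case task with three tokens. Ghriss and Chakraborty (2026) study features in symmetric cones and analyze a signal-to-noise ratio in which the distractor scores are squared. Qin et al. (2026) characterize the best Frobenius approximation to a given polynomial kernel. To our knowledge, the optimal gain over all feature maps was not known.

Our proof starts from the trace inequality for low-rank matrices (see Alon, 2009). It bounds the matching score by $\sqrt m$ times the *root mean square* of the other scores. Attention, however, divides by their *mean*, which can be far smaller, as it is for hashing. We use hypercontractivity to show that a noisy query removes this advantage. Hypercontractivity is also the standard tool for lower bounds on locality-sensitive filters (Andoni et al., 2017; Christiani, 2017). Those bounds concern sums of non-negative rank-one terms, and the first row of Table 1 is essentially their translation to attention. Our general bound allows arbitrary cancellation between features.

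## 2 A Limit on Non-Negative Linear Attention

Let $\Omega=\{\pm1\}^h$, with the uniform measure.

**Definition 2.1** (Gain)**.** Fix $\tau\in(0,1]$. Draw $k_1,\dots,k_n\in\Omega$ and $J\in[n]$ independently and uniformly. Form $q$ by flipping each coordinate of $k_J$ independently with probability $(1-\tau)/2$. If a mechanism assigns weights $A_1(q),\dots,A_n(q)$, its *gain* is the random variable $G=nA_J(q)$.

**Definition 2.2** (Mechanisms)**.** A *non-negative linear attention mechanism with $m$ features* consists of a map $\phi:\Omega\to\mathbb R^m$ and vectors $\psi_1,\dots,\psi_n\in\mathbb R^m$ computed from the keys. We require $\langle\phi(x),\psi_j\rangle\ge0$ for all $x\in\Omega$ and all $j$. The weights are

$$A_j(x)=\frac{\langle\phi(x),\psi_j\rangle}{\sum_l\langle\phi(x),\psi_l\rangle},$$

with $0/0=0$. The mechanism is *token-wise* if $\psi_j=\psi(k_j)$ for a single map $\psi$. A mechanism may use randomness independent of its input.

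For $\eta\in(0,1)$, put

$$U=\min_{\tau\le\rho\le1}\ (2m/\eta)^{\rho^2/(1+\rho^2)}\,\Phi(\tau/\rho). \tag{2}$$

**Theorem 2.3.** *If $n\ge2m/\eta$, every token-wise mechanism with $m$ features satisfies*
$$\Pr[G>3U/\eta]\le2\eta.$$
*The same holds for a convex combination of separately normalized token-wise heads with $m$ features in total, whose coefficients may depend on the query.*

Taking $\rho=\tau$ in (2) gives

$$U\le\sqrt m\,(2m/\eta)^{\tau^2/(1+\tau^2)}. \tag{3}$$

The exponent of $m$ is below $1$ for every $\tau<1$. If $\tau\le1/\sqrt{\ln m}$, the bound is $O_\eta(\sqrt m)$.

No bound on the size of the features is assumed. The proof first discards the few keys to which some query could give a large weight. Such keys also underlie LevAttention (Kannan et al., 2024), and our leave-one-out treatment follows an idea of Cohen et al. (2015).

### 2.1 Context-Dependent Key Features

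With forget gates or position encodings, $\psi_j$ depends on more than $k_j$. In a sufficiently long context, no such dependence improves the bound.

**Theorem 2.4.** *If $n\ge m^2(h+\ln 9m)/\eta^2$, every mechanism of Definition 2.2 satisfies*
$$\Pr[G>3U/\eta^3]\le5\eta.$$

The difficulty is that the normalizer can now be tailored to the keys. We show that the normalized query features have a short description, which reveals little about any one key.

## 3 Polynomial Sketches Meet the Limit

A *degree-$s$ sketch with variance factor $V\ge1$* is a random map $\mathsf S:\Omega\to\mathbb R^r$ such that, for all $q,k\in\Omega$,

$$\mathbb E\Big(\langle\mathsf S(q),\mathsf S(k)\rangle-(\langle q,k\rangle/h)^s\Big)^2\le V/r. \tag{4}$$

This is the kind of second-moment guarantee given by polynomial kernel sketches (Ahle et al., 2020). On $\Omega$, coordinate sampling already achieves $V=1$. Draw $r$ independent uniform tuples $(i_1,\dots,i_s)\in[h]^s$, and let the corresponding coordinate of $\mathsf S(x)$ be $x_{i_1}\cdots x_{i_s}/\sqrt r$. Then $\langle\mathsf S(q),\mathsf S(k)\rangle$ is an average of $r$ independent signs, each with mean $(\langle q,k\rangle/h)^s$.

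Following Kacham et al. (2023), the *self-tensored sketch of degree $2s$* uses $\phi(x)=\psi(x)=\mathsf S(x)\otimes\mathsf S(x)$. It has $r^2$ features. Degree $0$ means uniform attention.

**Theorem 3.1.** *Let $s\ge1$, $n\ge r$ and $\Gamma=(\tau/2)^{2s}\min\{r/V,(h/s)^s\}$. The self-tensored sketch of degree $2s$ satisfies*
$$\Pr[G<\eta\Gamma/32]\le\eta+5/\Gamma.$$

Choosing the degree well gives our main result. In asymptotic statements, the other parameters may vary with $m$.

**Theorem 3.2** (Optimality for weak matches)**.**

*(a) Let $m\to\infty$, $\tau\to0$ and $n/m\to\infty$, with $h$ arbitrary. Fix $\varepsilon>0$.*

- *Every token-wise mechanism with $m$ features has $G\le\Phi(\tau)m^{\varepsilon}$ with probability $1-o(1)$. If $n/(m^2(h+\ln m))\to\infty$, so does every mechanism of Definition 2.2.*
- *A self-tensored sketch of suitable degree, with at most $m$ features, has $G\ge\tau\,\Phi(\tau)m^{-\varepsilon}$ with probability $1-o(1)$.*

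*In particular, if $\tau=m^{-o(1)}$, the optimal gain is $\Phi(\tau)m^{\pm o(1)}$.*

*(b) Fix an even $p\ge2$ and $\eta\in(0,1)$. Suppose that $m\ge3$, $\tau\le1/\sqrt{\ln m}$ and $h^{p-1}/\tau^2\le m\le h^p$. Every mechanism covered by Theorem 2.3 or 2.4 has*
$$G\le C\,\tau^p\sqrt m\,(\ln m)^{p/2}$$
*with probability at least $1-5\eta$. For $n\ge m$, a self-tensored sketch of degree $p$ with at most $m$ features has $G\ge\tau^p\sqrt m/C$ with probability at least $1-\eta-C/(\tau^p\sqrt m)$. The constant $C$ depends only on $p$ and $\eta$.*

For example, if $h\ge m^{\Omega(1)}$ and $\tau=m^{-o(1)}$, then $\Phi(\tau)=m^{1/2-o(1)}$.

Kacham et al. suggest trying sketches of higher degree. In the range of part (b), raising the degree beyond $p$ at a fixed feature budget improves the gain by at most a polylogarithmic factor.

## 4 Strong Matches and Positive Features

For constant $\tau$, positive features become competitive. We can locate the crossover exactly within a class that contains both constructions.

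A closed convex cone is *symmetric* if it is self-dual and its linear automorphisms act transitively on its interior. Examples include the non-negative orthant, the positive semidefinite matrices, Lorentz cones, and products of these. A *cone mechanism* is a token-wise mechanism in which $\phi$ and $\psi$ take values in a symmetric cone of dimension at most $m$. Performer uses the orthant, and self-tensoring uses the positive semidefinite cone.

**Theorem 4.1.**

*(a) If $n\ge2m/\eta$, every cone mechanism satisfies*
$$\Pr\big[G>3(2m)^{\max\{1/2,\tau\}}/\eta^2\big]\le2\eta.$$
*For the orthant, the threshold can be lowered to $3m^\tau/\eta^2$.*

*(b) Fix $\tau\in(0,1)$ and $\varepsilon>0$. Let $m\to\infty$ with $h/\ln m\to\infty$ and $n\ge m$. A self-tensored sketch with at most $m$ features has $G\ge m^{1/2-\varepsilon}$ with probability $1-o(1)$. A mechanism with features in $\{0,1\}^m$ has $G\ge m^{\tau-\varepsilon}$ with probability $1-o(1)$.*

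Together with Theorem 2.3 and (3), this proves Table 1. In that setting and for $\tau<1/2$, a random self-tensored sketch beats every positive feature map by a power of $m$.

## 5 The Number of Features Needed for Retrieval

Say that a mechanism *retrieves among $n$ keys* if $A_J(q)\ge1/2$ with probability at least $1-1/n$.

**Theorem 5.1.**

*(a) There is an absolute constant $c>0$ such that, for all $h$, $\tau$ and $n\ge2$, a token-wise mechanism that retrieves among $n$ keys has*
$$m\ge c\,n^{(2+2\tau^2)/(1+3\tau^2)}.$$
*In particular, $m=\Omega(n^2)$ when $\tau\le1/\sqrt{\ln n}$.*

*(b) Suppose that $h\ge n^{\alpha}$ for a fixed $\alpha>0$, that $\tau=n^{-o(1)}$, and that $n$ is large. There is a sketch of size $r=n^{1+o(1)}$ whose self-tensoring retrieves among $n$ keys. Moreover, if the values $v_j$ are independent uniform signs, the untensored readout $\sum_jv_j\langle\mathsf S(q),\mathsf S(k_j)\rangle$ has sign $v_J$ with probability at least $1-1/n$.*

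Thus, for weak matches in the setting of (b), signed scores recover a value with $n^{1+o(1)}$ features. Concentrating non-negative weights on its key takes $n^{2\pm o(1)}$ features. The squaring in PolySketchFormer is forced on every token-wise mechanism that does this.

## 6 Conclusions and Directions for Future Work

For weak matches among random keys, and in the ranges of Theorem 3.2, no non-negative linear attention focuses substantially better than a self-tensored polynomial sketch. The results concern attention weights. They do not rule out extracting a value from diffuse weights by subtracting a baseline and amplifying what remains. They also do not cover structured keys.

Two gaps remain. For constant $\tau$, we have not proved the exponent $\max\{1/2,\tau\}$ beyond cone mechanisms. For polynomially small $\tau$ outside the range of Theorem 3.2(b), our bounds can differ by a factor $m^{o(1)}/\tau$.

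## A Proof of Theorem 2.3

Norms of functions on $\Omega$ refer to the uniform probability measure. Write $\mathbb E_\tau$ for expectation over a pair distributed as $(q,k_J)$. This distribution is symmetric. Let $T_\tau f(y)=\mathbb E[f(q)\mid k_J=y]$.

We use two standard forms of hypercontractivity (O'Donnell, 2014, Chapters 9 and 10). For $\rho,\tau\in[0,1]$ and $f,g:\Omega\to\mathbb R$,

$$\|T_\rho f\|_2\le\|f\|_{1+\rho^2},\qquad \mathbb E_\tau[f(x)g(y)]\le\|f\|_{1+\tau}\|g\|_{1+\tau}. \tag{5}$$

In all upper bounds on the gain, we condition on the mechanism's internal randomness.

**Lemma A.1.** *Let $L:\Omega\times\Omega\to[-B,B]$ have rank at most $m$, and let $\ell(x)=\|L(x,\cdot)\|_1$. For $\rho\in[\tau,1]$ and $\gamma=\rho^2/(1+\rho^2)$,*
$$\mathbb E_\tau L\le B^\gamma\,\Phi(\tau/\rho)\,(\mathbb E_x\ell(x)^2)^{(1-\gamma)/2}.$$

*Proof.* Expand $L(x,y)=\sum_{S,S'}c_{S,S'}\chi_S(x)\chi_{S'}(y)$, where $\chi_S(x)=\prod_{i\in S}x_i$. Let $M_{S,S'}=\rho^{|S'|}c_{S,S'}$, and let $D$ be diagonal with entries $(\tau/\rho)^{|S|}$. Then $M$ has rank at most $m$, and

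$$\mathbb E_\tau L=\sum_S\tau^{|S|}c_{S,S}=\operatorname{tr}(MD).$$

Let $P$ be the orthogonal projection onto the column space of $M$. Then $\operatorname{tr}(MD)=\operatorname{tr}(MDP)\le\|M\|_F\|DP\|_F$. The diagonal entries of $P$ lie in $[0,1]$ and sum to at most $m$, so

$$\|DP\|_F^2=\sum_SD_{S,S}^2P_{S,S}\le\Phi(\tau/\rho)^2.$$

By Parseval's identity, (5), and the inequality $\|f\|_{1+\rho^2}\le\|f\|_\infty^\gamma\|f\|_1^{1-\gamma}$,

$$\|M\|_F^2=\mathbb E_x\|T_\rho L(x,\cdot)\|_2^2\le B^{2\gamma}\,\mathbb E_x\ell(x)^{2(1-\gamma)}.$$

Jensen's inequality finishes the proof. $\square$

**Lemma A.2** (Auerbach basis)**.** *For every mechanism and every choice of keys, one can write $A_j(x)=\sum_{i=1}^mu_i(x)b_{ij}$, where $|u_i(x)|\le1$, $\sum_j|b_{ij}|\le1$, and each $u_i(x)$ is a fixed linear functional of the vector $(A_j(x))_j$. In particular, $\sum_j\max_xA_j(x)\le m$.*

*Proof.* The vectors $(A_j(x))_j$ lie in the $\ell_1$ unit ball of a subspace of $\mathbb R^n$ of dimension at most $m$. Choose a basis $b_1,b_2,\dots$ of this subspace inside the ball, with the largest absolute determinant. By Cramer's rule, every vector in the ball has coordinates in $[-1,1]$. Pad with zeros if the dimension is less than $m$. $\square$

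*Proof of Theorem 2.3.* First consider one head, and let $\kappa(x,y)=\langle\phi(x),\psi(y)\rangle$. By symmetry take $J=n$. Put $Y=(k_1,\dots,k_{n-1})$ and

$$Z(x)=\sum_{l<n}\kappa(x,k_l),\qquad \sigma_Y(y)=\max_x\frac{\kappa(x,y)}{\kappa(x,y)+Z(x)}.$$

Lemma A.2 and exchangeability give $\mathbb E\,\sigma_Y(k_n)\le m/n$. Call $y$ *light* if $\sigma_Y(y)\le\beta$, where $\beta=m/(\eta n)\le1/2$. Then $k_n$ is light with probability at least $1-\eta$. Every light $y$ satisfies

$$\kappa(x,y)\le2\beta Z(x)\le Z(x)\quad\text{for all }x. \tag{6}$$

Define $L_Y(x,y)=n\kappa(x,y)/Z(x)$ if $y$ is light and $Z(x)>0$, and $L_Y(x,y)=0$ otherwise. This only rescales rows and columns of $\kappa$, so $L_Y$ has rank at most $m$. By (6), $0\le L_Y\le2m/\eta$. If $k_n$ is light, then $G\le L_Y(q,k_n)$; when $Z(q)=0$, both sides vanish.

We next bound $\ell_Y(x)=\|L_Y(x,\cdot)\|_1$. Fix $x$ and draw two further independent keys $y,y'$. Let $w,w'$ be their attention weights for the query $x$ in the context $(Y,y,y')$. If both keys are light, the normalizer of this context is at most $3Z(x)$. Hence, in all cases,

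$$L_Y(x,y)L_Y(x,y')\le9n^2ww'.$$

The $n+1$ weights are exchangeable, non-negative and sum to at most $1$, so $\mathbb E[ww']\le1/(n(n+1))$. Therefore

$$\mathbb E_Y\,\ell_Y(x)^2\le9\quad\text{for every }x. \tag{7}$$

The pair $(q,k_n)$ is independent of $Y$. Apply Lemma A.1 for each $Y$, with the minimizing $\rho$ from (2), and average using (7) and Jensen's inequality. This gives $\mathbb E\,L_Y(q,k_n)\le3U$. By Markov's inequality, $L_Y(q,k_n)>3U/\eta$ has probability at most $\eta$. Adding the probability that $k_n$ is not light proves the claim.

For several heads with coefficients $c_t(x)$, let $\sigma_Y$ be the sum of the corresponding quantities for the heads. Its expectation is still at most $m/n$. Use this common notion of lightness to define $L_Y^{(t)}$ for each head, and put $L_Y=\sum_tc_t(x)L_Y^{(t)}$. The rank is at most $m$, the entries are at most $2m/\eta$, and (7) follows by convexity. The rest is unchanged. $\square$

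## B Proof of Theorem 2.4

*Proof.* **A short description of the query features.** For each tuple of keys, fix a decomposition as in Lemma A.2. Put $z=\sum_j\psi_j$. Each $u_i$ has the form

$$u_i(x)=\langle\phi(x),w_i\rangle/\langle\phi(x),z\rangle$$

for some $w_i\in\mathbb R^m$, and $u_i(x)=0$ where the denominator vanishes. Let $\tilde u_i=\lfloor mu_i\rfloor/m$ and $\Theta=(\tilde u_1,\dots,\tilde u_m)$.

The function $\tilde u_i$ is determined by the signs of $\langle\phi(x),z\rangle$ and $\langle\phi(x),mw_i-tz\rangle$, over $x\in\Omega$ and integers $|t|\le m$. These are $N=2^h(2m+2)$ fixed linear forms in $(w_i,z)\in\mathbb R^{2m}$. By the standard bound on the number of faces of a hyperplane arrangement, $N$ linear forms on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom Ni\le(2N+1)^d$ sign patterns in $\{-,0,+\}^N$. Since $2N+1\le9m2^h$, the entropy of $\Theta$ in nats satisfies

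$$H(\Theta)\le2m^2(h+\ln9m).$$

The keys are independent, so $\sum_jI(\Theta;k_j)\le H(\Theta)$. Let $y$ be uniform and independent of $\Theta$. By convexity of relative entropy and Pinsker's inequality, the total variation distance between the laws of $(\Theta,k_J)$ and $(\Theta,y)$ is at most

$$\sqrt{H(\Theta)/(2n)}\le\eta. \tag{8}$$

**The best response to a key.** Let $\mathcal F_\Theta$ consist of the functions $f$ in the span of the $\tilde u_i$ with $\|f\|_\infty\le m$ and $\|f\|_1\le2$. Define

$$W_\Theta(y)=\max_{f\in\mathcal F_\Theta}T_\tau f(y)\ge0,$$

and let $f_y$ be a maximizer. The matrix $L(y,x)=f_y(x)$ has rank at most $m$, so Lemma A.1 gives $\mathbb E_yW_\Theta(y)\le2U$ for every $\Theta$. By Markov's inequality and (8),

$$\Pr[W_\Theta(k_J)>2U/\eta]\le2\eta. \tag{9}$$

**The actual weights.** Put $s_j=\sum_i|b_{ij}|$. Call $j$ *ordinary* if $s_j\le m/(\eta n)$ and $\|nA_j\|_1\le1/\eta$. Since $\sum_js_j\le m$ and $\sum_j\|A_j\|_1\le1$, the index $J$ is ordinary with probability at least $1-2\eta$.

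For ordinary $j$, the function $g_j=n\sum_ib_{ij}\tilde u_i$ satisfies

$$\|g_j\|_\infty\le m/\eta,\qquad\|g_j-nA_j\|_\infty\le1/\eta,\qquad\|g_j\|_1\le2/\eta.$$

Thus $\eta g_j\in\mathcal F_\Theta$. Suppose that $J$ is ordinary and the event in (9) does not occur. Since $U\ge1$,

$$\mathbb E[G\mid k_1,\dots,k_n,J]=T_\tau(nA_J)(k_J)\le\frac{W_\Theta(k_J)+1}{\eta}\le\frac{3U}{\eta^2}.$$

Markov's inequality over the noise in $q$ adds a failure probability of $\eta$, for a total of $5\eta$. $\square$

## C Proofs of Theorems 3.1 and 3.2

Write $a_j=\langle q,k_j\rangle/h$ and $X_j=\langle\mathsf S(q),\mathsf S(k_j)\rangle$. The score of key $j$ is $X_j^2$.

*Proof of Theorem 3.1.* Let $N=\min\{r/V,(h/s)^s\}$. For $j\ne J$, the variable $a_j$ is an average of $h$ independent uniform signs. Hence $\mathbb Ea_j^{2s}\le(2s-1)!!/h^s\le(s/h)^s$, and (4) gives

$$\mathbb EX_j^2\le2(s/h)^s+2V/r\le4/N.$$

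So $Z=\sum_{j\ne J}X_j^2$ is at most $4n/(\eta N)$ with probability at least $1-\eta$.

Hoeffding's inequality gives $\Pr[a_J<\tau/2]\le e^{-\tau^2h/8}$. This is at most $1/\Gamma$, because

$$\Gamma\le\big(\tau^2h/(4s)\big)^s\le e^{\tau^2h/(4e)}.$$

By (4), the event $|X_J-a_J^s|>(\tau/2)^s/2$ has probability at most $4/\Gamma$. Outside these exceptional events, $X_J^2\ge(\tau/2)^{2s}/4$, and

$$G=\frac{nX_J^2}{X_J^2+Z}\ge\frac12\min\{n,\eta\Gamma/16\}=\frac{\eta\Gamma}{32}.$$

The last step uses $\Gamma\le r\le n$. $\square$

*Proof of Theorem 3.2(a).* For the upper bound, let $\delta=1/\sqrt{\ln(1/\tau)}$ and $\rho=\tau^\delta$. Both tend to $0$. Hölder's inequality gives

$$\Phi(\tau/\rho)=\Phi(\tau^{1-\delta})\le m^{\delta/2}\,\Phi(\tau)^{1-\delta}\le m^{\delta/2}\,\Phi(\tau).$$

Thus $U\le\Phi(\tau)m^{o(1)}$ for each fixed $\eta$. Theorems 2.3 and 2.4 give the claim, since $\eta$ is arbitrary.

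For the construction, let $d=\ln m/\ln(1/\tau)=o(\ln m)$ and $M_j=\min\{m,\binom hj\}$. Sets of size greater than $d$ contribute at most $m\tau^{2d}\le1$ to $\Phi(\tau)^2$. Choose an integer $0\le j\le\min\{d,h\}$ maximizing $\tau^{2j}M_j$. The maximum is at least $1$, so

$$\Phi(\tau)^2\le(d+2)\,\tau^{2j}M_j.$$

If $j=0$, uniform attention suffices. Otherwise use coordinate sampling with $s=\lceil j/2\rceil$ and $r=\lfloor\sqrt m\rfloor$. We have $r\ge\sqrt m/2$ and

$$(h/s)^s\ge(h/j)^{j/2}\ge e^{-j/2}\binom hj^{1/2}.$$

Since $2s\le j+1$ and $2\sqrt e<4$, it follows that

$$\Gamma\ge\frac{\tau^{j+1}\sqrt{M_j}}{4^{j+1}}\ge\frac{\tau\,\Phi(\tau)}{4^{d+1}\sqrt{d+2}}=\tau\,\Phi(\tau)\,m^{-o(1)}.$$

If $\Gamma\le\ln m$, uniform attention again suffices. Otherwise apply Theorem 3.1 with $\eta=1/\ln m$. $\square$

*Proof of Theorem 3.2(b).* Take $\rho=1/\sqrt{\ln m}$ and $t=\tau/\rho\in[\tau,1]$. The hypotheses imply $t^2h\ge1$ and $(t^2h)^{p-1}\le mt^{2p}$. Hence

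$$\Phi(t)^2\le\sum_{j<p}(t^2h)^j+mt^{2p}\le(p+1)\,mt^{2p}.$$

Also $(2m/\eta)^{\rho^2}\le2e/\eta$. Substituting into (2) gives the upper bound.

For coordinate sampling with $s=p/2$ and $r=\lfloor\sqrt m\rfloor$, the assumption $m\le h^p$ gives $\Gamma=\Omega_p(\tau^p\sqrt m)$. Apply Theorem 3.1. $\square$

## D Proof of Theorem 4.1

We use the following facts (Faraut and Korányi, 1994, Chapters III and IV). A symmetric cone is an orthogonal product of irreducible symmetric cones $C_u$. A factor of rank $r_u$ has dimension at least $r_u(r_u+1)/2$. It has an interior point $e$ and a linear functional $\operatorname{tr}$, non-negative on $C_u$, such that $\operatorname{tr}(e)=r_u$ and $\operatorname{tr}(z)e-z\in C_u$ for all $z\in C_u$. For positive semidefinite matrices, these are the identity and the usual trace.

By transitivity, every interior point $c$ of $C_u$ therefore has a linear functional $\lambda_c$, non-negative on $C_u$, with

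$$\lambda_c(c)=r_u,\qquad\lambda_c(z)\,c-z\in C_u\quad\text{for all }z\in C_u. \tag{10}$$

*Proof of (a).* Construct $L_Y$ as in Appendix A. Rescaling by non-negative numbers preserves the cone, so

$$L_Y(x,y)=\sum_u\langle\phi_u(x),\psi_u(y)\rangle,\qquad\phi_u(x),\psi_u(y)\in C_u.$$

Let $\mu_u=\langle\mathbb E\phi_u,\mathbb E\psi_u\rangle\ge0$ and $\mu=\sum_u\mu_u$. Then $\mu=\mathbb E_x\ell_Y(x)$, so (7) gives $\mathbb E_Y\mu\le3$.

Fix $Y$ and $u$. For $\delta>0$ take $c=\mathbb E\psi_u+\delta e$, and put $f(x)=\langle\phi_u(x),c\rangle$ and $g(y)=\lambda_c(\psi_u(y))$. By (10) and self-duality,

$$0\le\langle\phi_u(x),\psi_u(y)\rangle\le f(x)g(y).$$

Here $\mathbb Eg\le r_u$, and $\mathbb Ef\to\mu_u$ as $\delta\to0$. Let $\theta=1/(1+\tau)$. The second inequality of (5), applied to $f^\theta$ and $g^\theta$, gives

$$\mathbb E_\tau\langle\phi_u(x),\psi_u(y)\rangle^\theta\le(\mu_ur_u)^\theta.$$

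By subadditivity of $z\mapsto z^\theta$ and Hölder's inequality,

$$\mathbb E_\tau L_Y^\theta\le\sum_u(\mu_ur_u)^\theta\le(\mu R)^\theta,\qquad\text{where } R=\Big(\sum_ur_u^{1/\tau}\Big)^\tau.$$

Averaging over $Y$ gives $\mathbb E\,L_Y(q,k_n)^\theta\le(3R)^\theta$. Hence $L_Y(q,k_n)>3R/\eta^2$ has probability at most $\eta^{2\theta}\le\eta$. Allowing for a key that is not light, we obtain $\Pr[G>3R/\eta^2]\le2\eta$.

Finally, $\sum_ur_u^2\le2m$. For $\tau\le1/2$, monotonicity of $\ell_p$ norms gives $R\le\sqrt{2m}$. For $\tau\ge1/2$, we have $r_u^{1/\tau}\le r_u^2$, so $R\le(2m)^\tau$. For the orthant every $r_u$ equals $1$, so $R\le m^\tau$. $\square$

*Proof of (b).* We may assume $\varepsilon<1$. For the sketch, use coordinate sampling with $r=\lfloor\sqrt m\rfloor$ and

$$s=\Big\lceil\frac{\ln m}{2\ln(h/\ln m)}\Big\rceil=o(\ln m).$$

For large $m$ we have $(h/s)^s\ge\sqrt m$, so $\Gamma=m^{1/2-o(1)}$. Apply Theorem 3.1 with $\eta=1/\ln m$.

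For the positive features we use Gaussian filters, as in Becker et al. (2016) and Christiani (2017). Draw independent standard Gaussian vectors $g_1,\dots,g_m\in\mathbb R^h$. Let the $u$-th feature of $x$ be the indicator that $\langle g_u,x\rangle\ge t\sqrt h$, where $t^2=(1-\varepsilon)(1+\tau)\ln m$.

Given $a=\langle q,k\rangle/h$, the score is binomial with $m$ trials. Its success probability $\pi(a)$ is the probability that two standard Gaussians with correlation $a$ both exceed $t$. A tail bound for their sum gives $\pi(a)\le e^{-t^2/(1+a)}\le e^{-t^2(1-a)}$ for $a>-1$, and $\pi(-1)=0$. A key other than $k_J$ therefore has expected score at most

$$m\,e^{-t^2+t^4/(2h)}=m^{1-(1-\varepsilon)(1+\tau)+o(1)}.$$

For the matching key, $a=\tau+o(1)$ with probability $1-o(1)$. Integrating the bivariate Gaussian density over $[t,t+1]^2$ then gives $\pi(a)\ge e^{-t^2/(1+a)-O(t)}$. The binomial mean is thus at least $m^{\varepsilon-o(1)}$, and by Chebyshev's inequality the score is at least half its mean with probability $1-o(1)$.

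By Markov's inequality, the sum of the other scores is at most $\ln m$ times its expectation with probability $1-o(1)$. Since $n\ge m$, we conclude that $G\ge m^{\tau(1-\varepsilon)-o(1)}\ge m^{\tau-\varepsilon}$ for large $m$. $\square$

## E Proof of Theorem 5.1

*Proof of (a).* Let $b=\lceil16m/(n-1)\rceil$. If $b>n/2$, then $m>(n-1)(n-2)/32$. Together with $m\ge1$, this gives $m=\Omega(n^2)$, which suffices.

Otherwise run the same feature maps on a context of length $n'=1+b(n-1)\ge16m$. Split the keys other than the matching key into $b$ blocks of size $n-1$. Each block, together with the matching key and the query, is an instance of length $n$. So with probability at least $1-b/n\ge1/2$, the matching score is positive and at least the total score of each block. The gain in the long context is then at least $n'/(b+1)\ge(n-1)/2$.

Theorem 2.3 with $\eta=1/8$ says that this gain exceeds $24U$ with probability at most $1/4$. By (3),

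$$(n-1)/2\le24U\le96\,m^{1/2+\tau^2/(1+\tau^2)}.$$

Rearranging proves the bound. The resulting exponent of $n$ is at least $2-4\tau^2$, which gives the last assertion. $\square$

*Proof of (b).* Use coordinate sampling with $s=\lceil2/\alpha\rceil$ and $r=\lceil n(\ln n)^3(2/\tau)^{2s}\rceil=n^{1+o(1)}$. Keep the notation of Appendix C, and put $\lambda=\sqrt{8\ln n}$.

By Hoeffding's inequality, with probability at least $1-4n^{-3}$, every $a_j$ is within $\lambda/\sqrt h$ of its mean given $J$, and every $X_j$ is within $\lambda/\sqrt r$ of $a_j^s$. For large $n$, this implies $X_J\ge(\tau/2)^s/2$ and

$$|X_j|\le\lambda^s/n+\lambda/\sqrt r\le2\lambda/\sqrt r\quad\text{for }j\ne J.$$

Consequently,

$$\sum_{j\ne J}X_j^2\le\frac{32(\tau/2)^{2s}}{(\ln n)^2}\le\frac{128\,X_J^2}{(\ln n)^2},$$

so $A_J(q)\ge1/2$ for large $n$.

On the same event, Hoeffding's inequality over the values gives

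$$\Pr\Big[\Big|\sum_{j\ne J}v_jX_j\Big|\ge X_J\Big]\le2e^{-(\ln n)^2/256}=o(1/n).$$

Outside these exceptional events, the untensored readout has sign $v_J$. $\square$
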